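# A Short Analysis of the Stochastic Ellipsoid Method with Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wada and Fujisaki (2008) gave a rule that updates an ellipsoid in $\mathbb R^n$ with $q<n$ central cuts at once, provided that their normals are linearly independent and have pairwise nonpositive inner products in the metric given by the shape matrix. They proved that the new ellipsoid covers the retained part of the old one, that its volume decreases with $q$, and that for $q\ge2$ one such update outperforms $q$ ordinary updates. We give a short, self-contained proof under the same assumptions. The covering property reduces to the inequality $x^2\le x$ on $[0,1]$. All the volume comparisons follow from one stronger statement: the contraction per cut improves strictly with $q$. This takes one derivative and Bernoulli's inequality. The guarantees of the associated randomized algorithm are also derived.

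**Keywords:** Ellipsoid method; Multiple cuts; Robust feasibility; Randomized algorithms.

## 1. INTRODUCTION

Many design problems in robust control ask for a point that satisfies several convex constraints at every value of an uncertain parameter. The stochastic ellipsoid method (Kanev, De Schutter, and Verhaegen, 2003; Oishi, 2007) tests the center of an ellipsoid on random parameter values, and cuts the ellipsoid whenever a test fails.

One sample may violate several constraints and so provide several cuts. Updates with two cuts go back to Shor and Gershovich (1979) and Ech-Cherif and Ecker (1984). Wada and Fujisaki (2008) found an explicit update for $q<n$ cuts whose normals satisfy a sign condition. Their main result consists of a covering statement and three volume inequalities (their Theorems 2 and 3), from which the guarantees of their algorithm follow (their Theorem 5).

Their covering proof quotes two results on M-matrices, passes through auxiliary half spaces and strips, and identifies the new ellipsoid by completing a matrix square and inverting a rank-$q$ correction. Their volume proof uses a separate differentiation for each of the three inequalities, together with a lemma on logarithms.

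In this paper, we prove the same results with less work. A binomial series replaces both M-matrix results. In suitable coordinates the update is diagonal, so the covering can be checked one coordinate at a time. The main change is to study the volume ratio *per cut*. For a fixed step parameter, this quantity depends on $q$ only through a power of $(1+qs)^{1/q}$ with $s>0$, which decreases by Bernoulli's inequality. One chain of inequalities then gives all three volume statements and sharpens the second.

Several ingredients are not new. The use of a nonnegative inverse square root, the minimizing property of the step parameter, and the comparison of two updates at a common parameter value all come from Wada and Fujisaki (2008). We prove what we need of these. Power series are a standard tool for M-matrices; see Alefeld and Schneider (1982) and Fiedler and Schneider (1983) on roots and functions of such matrices. For one cut, the reduction to a ball and the use of $x^2\le x$ are classical (Bland, Goldfarb, and Todd, 1981; Saxena, 2017). Adding the quadratic inequalities of several slabs is the technique of Burrell and Todd, described in Todd (2023). Our comparison is with the 2008 proof, the only proof for general $q$ that we have seen. We were unable to consult the later journal treatment (Wada and Fujisaki, 2010).

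Section 2 fixes the setting. Section 3 contains the algorithm and all proofs. Section 4 gives a small example, and Section 5 concludes.

## 2. PROBLEM FORMULATION

Let $n\ge2$, and let $\mathcal P$ be a probability measure on a measurable set $\Theta\subseteq\mathbb R^p$. Let $v_1,\dots,v_m:\mathbb R^n\times\Theta\to\mathbb R$ be measurable functions that are convex in the first argument. The robust feasibility problem asks for a point of
$$\mathcal S\doteq\{z\in\mathbb R^n: v_i(z,\theta)\le0\ \text{ for all } i \text{ and all }\theta\in\Theta\}.$$
We measure the quality of a candidate $z$ by
$$P(z)\doteq\mathcal P\{\theta\in\Theta: v_i(z,\theta)\le 0\ \text{ for all } i\}.$$

For a center $z_k$ and a symmetric positive definite matrix $Q_k$, write
$$\mathcal E_k\doteq\{z:(z-z_k)^{\mathrm T}Q_k^{-1}(z-z_k)\le1\}.$$
We are given an initial ellipsoid $\mathcal E_0$, an accuracy $\varepsilon\in(0,1)$, a risk $\delta\in(0,1)$, and a threshold $0<\mu<\mathrm{Vol}(\mathcal E_0)$. The task is either to return a point with $P(z)>1-\varepsilon$, with error probability at most $\delta$, or to certify that $\mathrm{Vol}(\mathcal S\cap\mathcal E_0)<\mu$.

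## 3. RANDOMIZED ALGORITHM

We first recall the update of Wada and Fujisaki (2008). Let $G=[g_1\ \cdots\ g_q]\in\mathbb R^{n\times q}$ satisfy
$$1\le q<n,\qquad g_i^{\mathrm T}Q_kg_j\le0\quad(i\ne j).\tag{1}$$
The update is defined when $G$ has rank $q$, that is, when $M\doteq G^{\mathrm T}Q_kG$ is positive definite. With $\widetilde G\doteq GM^{-1/2}$ and $e\doteq(1,\dots,1)^{\mathrm T}\in\mathbb R^q$, it reads
$$z_{k+1}=z_k-\gamma Q_k\widetilde Ge,\qquad Q_{k+1}=\eta\bigl(Q_k-\sigma Q_k\widetilde G\widetilde G^{\mathrm T}Q_k\bigr),\tag{2}$$
where
$$\gamma\doteq\frac{\alpha}{1+2\alpha},\qquad\sigma\doteq2\gamma,\qquad\eta\doteq1+q\alpha\gamma.$$
The step parameter
$$\alpha=\alpha_q\doteq\frac{-(n-2)+\sqrt{(n-2)^2+4(n-q)}}{2(n-q)}$$
is the only positive root of the polynomial
$$(n-q)a^2+(n-2)a-1.\tag{3}$$

The algorithm uses the two limits
$$\bar\ell\doteq\left\lceil2(n+1)\ln\frac{\mathrm{Vol}(\mathcal E_0)}{\mu}\right\rceil,\qquad\bar\kappa\doteq\left\lceil\ln\frac{\bar\ell}{\delta}\Big/\ln\frac1{1-\varepsilon}\right\rceil.$$
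We group the consecutive tests of one center into a single step, so that $k$ counts updates.

**Algorithm 1** (Wada and Fujisaki, 2008).

1. Start from $\mathcal E_0$ with $k=\ell=0$.
2. If $\ell\ge\bar\ell$, report infeasibility and stop.
3. Test $z_k$ on fresh independent samples from $\mathcal P$ until some sample $\theta$ violates a constraint or $\bar\kappa$ samples have passed. In the latter case, return $z_k$ and stop.
4. By any measurable rule, choose subgradients $g_1,\dots,g_q$ at $z_k$ of violated constraints $v_i(\cdot,\theta)$, subject to (1). If they are linearly dependent, report infeasibility and stop.
5. Apply (2), add $q$ to $\ell$ and $1$ to $k$, and return to Step 2.

*Remark 1.* Wada and Fujisaki assume linear independence implicitly, by forming $M^{-1/2}$. We have added the exit in Step 4 only to make the algorithm defined in every case.

The first theorem shows that the update loses no point of $\mathcal E_k$ that lies in all the half spaces
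$$\mathcal H_i\doteq\{z:g_i^{\mathrm T}(z-z_k)\le0\}.$$

**Theorem 2.** If $G$ has rank $q$ and satisfies (1), then $Q_{k+1}$ is positive definite and
$$\mathcal E_k\cap\mathcal H_1\cap\dots\cap\mathcal H_q\subseteq\mathcal E_{k+1}.$$

**Proof.** Let $\lambda$ be the largest eigenvalue of $M$. The symmetric matrix $B\doteq I-M/\lambda$ has its eigenvalues in $[0,1)$. Its diagonal entries are therefore nonnegative, and its other entries are nonnegative by (1). Hence the convergent binomial series
$$M^{-1/2}=\lambda^{-1/2}(I-B)^{-1/2}=\lambda^{-1/2}\sum_{j\ge0}\binom{2j}{j}\frac{B^j}{4^j}$$
shows that $M^{-1/2}$ has nonnegative entries.

Since $\widetilde G^{\mathrm T}Q_k\widetilde G=I$, we can extend $-Q_k^{1/2}\widetilde G$ to an orthogonal matrix $V$ by appending $n-q$ columns. Introduce coordinates $x$ by $z=z_k+Q_k^{1/2}Vx$. Then $\mathcal E_k$ becomes the unit ball, and the columns of $-Q_k\widetilde G$ become the first $q$ unit vectors. The center and matrix in (2) thus become $(\gamma e,0)$ and $\eta\,\mathrm{diag}\bigl((1-\sigma)I_q,\,I_{n-q}\bigr)$. As $1-\sigma=1/(1+2\alpha)$, this matrix is positive definite, and $\mathcal E_{k+1}$ is given by
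$$(1+2\alpha)\sum_{i\le q}(x_i-\gamma)^2+\sum_{i>q}x_i^2\le\eta.\tag{4}$$

Now let $z\in\mathcal E_k\cap\mathcal H_1\cap\dots\cap\mathcal H_q$. Then $\|x\|\le1$ and, entrywise,
$$(x_1,\dots,x_q)^{\mathrm T}=-\widetilde G^{\mathrm T}(z-z_k)=M^{-1/2}G^{\mathrm T}(z_k-z)\ge0.$$
For $i\le q$ we therefore have $0\le x_i\le1$, so
$$(1+2\alpha)(x_i-\gamma)^2=x_i^2+2\alpha(x_i^2-x_i)+\alpha\gamma\le x_i^2+\alpha\gamma.$$
The left side of (4) is thus at most $\|x\|^2+q\alpha\gamma\le\eta$. □

We turn to the volume. For $1\le q<n$, put
$$f(n,q)\doteq\sqrt{\frac{(1+2\alpha_q+q\alpha_q^2)^n}{(1+2\alpha_q)^{n+q}}}.$$

**Theorem 3.** Under the assumptions of Theorem 2, $\mathrm{Vol}(\mathcal E_{k+1})/\mathrm{Vol}(\mathcal E_k)=f(n,q)$. These ratios satisfy
$$1>f(n,1)>f(n,2)^{1/2}>\dots>f(n,n-1)^{1/(n-1)}.\tag{5}$$
In particular,
$$\begin{aligned}
f(n,q)&<1&&(1\le q\le n-1),\\
f(n,q+1)&<f(n,q)&&(1\le q\le n-2),\\
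f(n,q)&<f(n,1)^q&&(2\le q\le n-1).
\end{aligned}\tag{6}$$

**Proof.** By (4), the squared volume ratio is $\eta^n/(1+2\alpha)^q=f(n,q)^2$. Thus $f(n,q)^{2/q}=F_q(\alpha_q)$, where for $a\ge0$
$$F_q(a)\doteq\frac{(1+qs)^{n/q}}{1+2a},\qquad s\doteq\frac{a^2}{1+2a}.$$
The derivative
$$\frac{\mathrm d}{\mathrm da}\ln F_q(a)=\frac{2}{1+2a}\left(\frac{na(1+a)}{1+2a+qa^2}-1\right)$$
has the sign of (3). Hence $\alpha_q$ is the unique minimizer of $F_q$, and in particular $F_q(\alpha_q)<F_q(0)=1$.

For $a>0$, Bernoulli's inequality $(1+qs)^{(q+1)/q}>1+(q+1)s$ says precisely that $F_q(a)>F_{q+1}(a)$. Therefore, for $q\le n-2$,
$$F_q(\alpha_q)>F_{q+1}(\alpha_q)\ge F_{q+1}(\alpha_{q+1}).$$
This proves (5), which contains the first and third lines of (6). It also gives $f(n,q+1)<f(n,q)^{1+1/q}<f(n,q)$, which is the second. □

This completes the proof of the main result: the three lines of (6) are the inequalities (17), (19) and (20) of Wada and Fujisaki (2008). The guarantees for the algorithm now follow by their argument, which goes back to Oishi (2007). We include it for completeness.

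**Theorem 4.** In the setting of Section 2, Algorithm 1 has the following properties.

1. It draws at most $\bar\kappa\bar\ell$ samples.
2. It performs at most $\bar\ell$ updates.
3. The probability that it returns a point $z$ with $P(z)\le1-\varepsilon$ is at most $\delta$.
4. If it reports infeasibility, then $\mathrm{Vol}(\mathcal S\cap\mathcal E_0)<\mu$.

**Proof.** Every update increases $\ell$, so at most $\bar\ell$ centers are tested. Each costs at most $\bar\kappa$ samples and one update. This proves statements 1 and 2.

Conditionally on the past, a center with $P(z_k)\le1-\varepsilon$ passes Step 3 with probability at most $(1-\varepsilon)^{\bar\kappa}\le\delta/\bar\ell$. Summing over $k=0,\dots,\bar\ell-1$ proves statement 3.

For statement 4, let $g_j$ be a subgradient of a violated constraint $v_i(\cdot,\theta)$, chosen at Step 4. Then
$$g_j^{\mathrm T}(z-z_k)\le v_i(z,\theta)-v_i(z_k,\theta)<0\qquad(z\in\mathcal S).\tag{7}$$
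By Theorem 2 and induction, $\mathcal S\cap\mathcal E_0\subseteq\mathcal E_k$ throughout. Since $\alpha_1=1/(n-1)$ and $1+t<\exp t$ for $t\neq0$, we have the classical estimate
$$f(n,1)=\Bigl(1-\frac1{n+1}\Bigr)\Bigl(1+\frac1{n^2-1}\Bigr)^{(n-1)/2}<\exp\Bigl(-\frac1{2(n+1)}\Bigr).$$
If the algorithm stops at Step 2, Theorem 3 therefore yields
$$\mathrm{Vol}(\mathcal S\cap\mathcal E_0)\le f(n,1)^{\ell}\,\mathrm{Vol}(\mathcal E_0)<\exp\Bigl(-\frac{\bar\ell}{2(n+1)}\Bigr)\mathrm{Vol}(\mathcal E_0)\le\mu.$$
If it stops at Step 4, take $c\ne0$ with $Gc=0$, and let $d_j\doteq|c_j|$. By (1), $d^{\mathrm T}G^{\mathrm T}Q_kGd\le c^{\mathrm T}G^{\mathrm T}Q_kGc=0$, so $Gd=0$. For $z\in\mathcal S$, summing (7) with the weights $d_j$ would give $0<0$. Hence $\mathcal S$ is empty. □

## 4. NUMERICAL EXAMPLE

Table 1 evaluates the formulas for $n=4$. The fourth column is the chain (5). The third and fifth columns compare one update with $q$ cuts against $q$ updates with one cut.

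Table 1. Volume ratios for $n=4$, to three decimals

| $q$ | $\alpha_q$ | $f(4,q)$ | $f(4,q)^{1/q}$ | $f(4,1)^q$ |
|---|---|---|---|---|
| 1 | $1/3$ | 0.881 | 0.881 | 0.881 |
| 2 | $(\sqrt3-1)/2$ | 0.770 | 0.877 | 0.777 |
| 3 | $\sqrt2-1$ | 0.664 | 0.873 | 0.685 |

## 5. CONCLUSION

We have reproved the covering and volume theorems of Wada and Fujisaki under their assumptions, namely for linearly independent cuts satisfying (1). After a change of coordinates, the argument uses one binomial series, one scalar quadratic inequality, one derivative, and Bernoulli's inequality. It also shows that their three volume inequalities have a common source, the strict decrease (5) of the volume ratio per cut.
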